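\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[a4paper,centering,scale=0.72]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{hypothesis}[proposition]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\mv}{\mathsf{v}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\AA}{\mathcal{A}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Extreme potentials in FitzHugh-Nagumo networks\\
with heavy-tailed impulsive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

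\begin{abstract}
We study the tails of the invariant measures of the scalar FitzHugh-Nagumo equation on a finite network whose nodes obey a dynamical Kirchhoff law with L\'evy noise. The drift is linear at the nodes and cubic on the edges, but a large node potential turns out to be damped quadratically. For any L\'evy noise, the positive part of a stationary node potential has a moment of order $q>1$ exactly when the large positive jumps at that node have one of order $q-1$. Under a doubling condition on the jump tail we obtain exact tail asymptotics. Inside an edge the potential has a deterministic ceiling. Suppose that the ends of the edge receive independent noises with power-like upper tails, that its diffusion coefficient is monotone and that its threshold is at most $1/2$. Then the stationary probability of being within $\eps$ of the ceiling at a given point is $\exp(-(C+o(1))\eps^{-1}\log\eps^{-1})$, and we identify $C$.
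\end{abstract}

\section{Introduction}
This paper concerns the largest values taken, in statistical equilibrium, by the electrical potential of a network of nerve fibres that receives random impulses at its nodes. The model is that of Bonaccorsi, Marinelli and Ziglio \cite{BMZ}. Each edge carries a diffusion equation with the cubic FitzHugh-Nagumo nonlinearity. Each node represents a soma and obeys a linear dynamical Kirchhoff law, driven by a L\'evy process.

Jump processes are a classical description of synaptic input (see e.g.\ \cite{KaWo}). The linear theory of networks with dynamical nodes is developed in \cite{MuRo}, and well-posedness of the stochastic nonlinear problem is the main result of \cite{BMZ}. Invariant measures on networks have since been studied for dissipative drifts \cite{ADM,CDHW} and for the linear equation with Gaussian vertex noise \cite{FKS}. Related ergodic results concern boundary L\'evy noise \cite{HaRa} and the Allen-Cahn equation with localized white noise \cite{LXZ}. These works address existence, uniqueness, smoothing and mixing. We ask instead how likely a large potential is.

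Exact tails are known for linear heat equations with L\'evy noise (see e.g.\ \cite{ShWa}) and for nonlinear ordinary differential equations. Write $\bar\nu(z)$ for the rate of jumps larger than $z$. For $\d p=-g(p)\,\d t+\d L$ with superlinear $g$, Samorodnitsky and Grigoriu \cite{SaGr} obtained the tail $\int_z^\infty\bar\nu(y)/g(y)\,\d y$ under regular variation and symmetry assumptions; see also \cite{CGKMT}. This is the closest earlier result that we know. It says that a cubic drift lightens the tail of the noise by a factor $z^{-2}$. On the network, however, the noise and the nonlinearity act in different places.

We show that the factor at a node is $z^{-1}$. If $\bar\nu$ is regularly varying with index $-\alpha$, every invariant measure $\pi$ satisfies
\[
\pi(p>z)\sim\frac{\bar\nu(z)}{(1+\alpha)\,\kappa\,z},
\]
where $\kappa$ is an explicit sum over the incident edges. Theorem \ref{th:node} also covers doubling tails and gives a moment criterion for arbitrary L\'evy noise.

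Inside an edge the potential stays below a stationary solution $w$ that blows up at both ends. Suppose that the ends receive independent noises with tail exponents $\alpha_0,\alpha_1$, that the diffusion coefficient is monotone and that the threshold is at most $1/2$. Theorem \ref{th:edge}, which is proved under a more general stability hypothesis, gives
\[
-\log\pi\big(u(x)>w(x)-\eps\big)\sim\frac{\log(1/\eps)}{2\eps}
\Big(\sum_{i=0,1}\sqrt{(1+\alpha_i)\kappa_i}\int_0^\infty\!\sqrt{P_i(t,x)}\,\d t\Big)^2,
\]
where $P_0,P_1$ are the Poisson kernels of the equation linearized at $w$. An extreme value at a node is produced by one impulse, whereas an extreme value inside an edge needs a train of about $1/\eps$ well-timed impulses.

Our proofs are pathwise and rest on comparison. The interior bound goes back to Keller \cite{Ke57} and Osserman \cite{Os}, and shifted singular profiles are standard barriers for blow-up solutions \cite{BaMa}. The observation specific to this model is that the Kirchhoff law makes the singularity of the profile recede from the node at constant speed $\kappa$, while a large impulse brings it back. The best timing of the impulses then follows a square-root rule, familiar from optimal inspection schedules \cite{Ke74}.

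Section \ref{sec:set} describes the model and its pathwise solution. In section \ref{sec:main} we first analyse a single impulse and deduce the tails at the nodes. We then linearize at the ceiling and treat the interior of an edge.

\section{Setting of the problem}\label{sec:set}
Let $G$ be a finite graph without loops or isolated vertices. It has nodes $\mv_1,\dots,\mv_n$ and $m$ edges, each a copy of $[0,1]$, and $\Gamma(\mv_i)$ is the set of edges incident to $\mv_i$. The potentials $u_j$ on the edges and $p_i$ at the nodes satisfy
\begin{align}
\partial_tu_j&=(c_ju_j')'+f_j(u_j),\qquad u_j(t,\mv_i)=p_i(t)\quad(j\in\Gamma(\mv_i)),\label{eq:E}\\
\d p_i&=\Big(-b_ip_i+\sum_{j\in\Gamma(\mv_i)}\mu_jc_j(\mv_i)\,\partial u_j(t,\mv_i)\Big)\d t+\sigma_i\,\d L_i,\label{eq:N}
\end{align}
where $\partial$ is the derivative in the direction leaving the node. The following assumptions are in force throughout.

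\begin{hypothesis}\label{hp1}
\begin{enumerate}
\item[]
\item $c_j\in C^1([0,1])$ is strictly positive, $\mu_j>0$, $b_i\ge0$ and $\sigma_i>0$.
\item $f_j(u)=u(u-1)(a_j-u)$ with $a_j\in(0,1)$.
\item $L$ is a L\'evy process in $\R^n$.
\end{enumerate}
\end{hypothesis}

No moments of $L$ are required, and its components may be dependent. Let $\nu_i$ be the L\'evy measure of $\sigma_iL_i$, and set
\[
\bar\nu_i(z)=\nu_i((z,\infty)),\qquad
\kappa_i=\sum_{j\in\Gamma(\mv_i)}\mu_j\sqrt{c_j(\mv_i)/2}.
\]
We fix $\eta\geq0$ with $f_j'\le\eta$ for all $j$. The constant $C$ may change from line to line.

We regard $X=(u,p)$ as one function on $G$. Let $\HH$ be the $L^2$ space, with norm $|\cdot|$, of the measure that equals $\mu_j\,\d x$ on edge $j$ and has a unit atom at each node. Let $e_i\in\HH$ be the indicator of $\mv_i$. On the space $\VV$ of continuous functions that are $H^1$ on each edge, consider
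\[
\mathfrak a(X,Y)=\sum_j\mu_j\int_0^1c_jX_j'Y_j'\,\d x+\sum_ib_iX(\mv_i)Y(\mv_i).
\]
This is a Dirichlet form. Its generator $\AA$ is the linear part of \eqref{eq:E}--\eqref{eq:N}, and the semigroup $\TT(t)$ is self-adjoint and contractive in both $\HH$ and $L^\infty$ (see \cite{MuRo}). We put $F(X)=f_j(u_j)$ on edge $j$ and $F(X)=0$ at the nodes.

\subsection{Pathwise well-posedness}
An \emph{input} is a c\`adl\`ag path $\lambda$ in $\R^n$ with $\lambda(0)=0$, which we identify with $\sum_i\lambda_ie_i$. A mild solution satisfies
\[
X(t)=\TT(t)X_0+\int_0^t\TT(t-s)F(X(s))\,\d s+Z_\lambda(t),
\]
where
\[
Z_\lambda(t)=\lambda(t)+\int_0^t\AA\TT(t-s)\lambda(s)\,\d s.
\]
For $\lambda_i=\sigma_iL_i$, integration by parts shows that $Z_\lambda$ is the stochastic convolution of \cite{BMZ}.

\begin{lemma}\label{lem:Z}
One has $\sup_{t\le T}\|Z_\lambda(t)\|_\infty\le C_T\sup_{t\le T}|\lambda(t)|$.
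\end{lemma}
\begin{proof}
Let $\chi\in\VV$ be the tent function of height $1$ and width $\theta$ at $\mv_i$. Then $|e_i-\chi|\le C\theta^{1/2}$ and $\mathfrak a(\chi,\chi)\le C/\theta$. The spectral theorem with $\theta=\sqrt t$ gives $|\AA\TT(t)e_i|\le Ct^{-3/4}$ for $t\le1$. This proves the estimate in $\HH$, so the node values of $Z_\lambda$ are bounded by $R=C_T\sup|\lambda|$.

If $\lambda$ is a step function, then $Z_\lambda'=\AA Z_\lambda$ between jumps, and the jumps affect only the nodes. Testing with $(\pm Z_\lambda-R)^+$ gives $\|Z_\lambda\|_\infty\le R$. Every input is a uniform limit of step functions, which completes the proof.
\end{proof}

\begin{proposition}\label{prop:wp}
For each input and each bounded $X_0$ there is a unique mild solution that is bounded on bounded time intervals. It depends continuously on the input in the uniform norms and is increasing in $X_0$. Two solutions with the same input satisfy
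\begin{equation}\label{eq:smooth}
\|X(t)-\tilde X(t)\|_\infty\le C_t|X_0-\tilde X_0|,\qquad t>0.
\end{equation}
\end{proposition}
\begin{proof}
Make each $f_j$ constant outside a large interval and solve by contraction. Then $Y=X-Z_\lambda$ is a variational solution of $Y'=\AA Y+F(Y+Z_\lambda)$. Testing with $(\pm Y-R)^+$, where $R=1+\|X_0\|_\infty+\sup\|Z_\lambda\|_\infty$, gives $\|Y\|_\infty\le R$. The truncation can therefore be removed. Uniqueness and continuity follow from lemma \ref{lem:Z} and Gronwall's lemma in $L^\infty$.

The difference $V=X-\tilde X$ solves $V'=\AA V+gV$ with a bounded $g\le\eta$. Testing with truncations shows that positivity is preserved and that $e^{-\eta t}\|V(t)\|_\infty$ decreases. Since $\int_0^t\|V\|_\VV^2\le C_t|V(0)|^2$ and $\VV\subset L^\infty$, we obtain \eqref{eq:smooth}.
\end{proof}

By \eqref{eq:smooth} the solution map extends to all $X_0\in\HH$. The resulting solutions are bounded at positive times and define a Feller Markov semigroup on $\HH$. Inside the edges they are continuous, by parabolic regularity.

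\begin{lemma}\label{lem:comp}
Let $X$ be a bounded solution and $[x_0,x_1]$ an interval in edge $j$. Let $\Phi:[0,T]\times[x_0,x_1]\to(-\infty,+\infty]$ be continuous, and suppose that, where it is finite, it is a locally Lipschitz weak supersolution of the edge equation. If $X\le\Phi$ on the parabolic boundary, then $X\le\Phi$ throughout. The analogous statement holds for subsolutions.
\end{lemma}
\begin{proof}
Suppose first that the input is a step function and that the boundary inequality holds up to an error $\theta>0$. Testing with $(u_j-\Phi-\theta e^{\eta t})^+$ between jumps gives $u_j\le\Phi+\theta e^{\eta t}$. For a general input, approximate uniformly and use proposition \ref{prop:wp}.
\end{proof}

\section{Extreme values of the potential}\label{sec:main}

\subsection{The response of a node to an impulse}
The estimates of this subsection use only $f_j'\le\eta$ and $f_j(u)=-u^3+O(1+u^2)$. They therefore apply to $-X$ as well as to $X$.

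We measure distance along an edge by $\d r=\d x/\sqrt{2c_j}$, so that
\[
(c_ju')'=\tfrac12u_{rr}+\beta u_r
\]
with $\beta$ bounded. For each $\Lambda$, all sufficiently large $B$ and all $U\ge0$,
\begin{equation}\label{eq:alg}
f_j(U+B)\le-U^3-\Lambda U^2-\tfrac12B^3,\qquad f_j(U-B)\ge-U^3+\Lambda U^2.
\end{equation}
Indeed, $(U+B)^3-U^3\ge3BU^2+B^3$ and $U^3-(U-B)^3\ge B(U^2+B^2)/6$. For $U=1/(h(t)+r)$ we have $U_t=-\dot hU^2$, $U_r=-U^2$ and $\frac12U_{rr}=U^3$. Hence, for Lipschitz $h\ge0$,
\begin{equation}\label{eq:bar}
\frac1{h(t)+r}+B\ \text{ is a supersolution},\qquad\frac1{h(t)+r}-B\ \text{ is a subsolution},
\end{equation}
as soon as $B$ is large in terms of the Lipschitz constant of $h$.

Let $r_0,r_1$ be the distances to the two ends of an edge. By \eqref{eq:alg}, for large $B_0$ both $r_0^{-1}+r_1^{-1}+B_0+t^{-1/2}$ and $r_0^{-1}+r_1^{-1}+B_0+2$ are supersolutions. By lemma \ref{lem:comp}, the set
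\[
\KK=\{X\in L^\infty:\ |u_j|\le r_0^{-1}+r_1^{-1}+B_0+2\text{ inside every edge}\}
\]
is invariant, and it contains $X(t)$ for $t\ge1/4$, whatever the input and the initial datum.

Fix $r_*>0$ smaller than half the $r$-length of every edge. Let $S_i$ be the star of points at distance $r\le r_*$ from $\mv_i$.

\begin{lemma}\label{lem:up}
There are constants $B,C_0$ with the following property. Let $T\le2$ and $X(0)\in\KK$. Suppose that $\lambda_i=J+\ell-D$ on $[0,T]$, where all three paths start at $0$, $J$ is an increasing step function, $D$ is increasing and $|\ell|\le\rho$. Let $\dot h=\kappa_i$ between the jumps of $J$, and let $1/h$ have the same jumps as $J$. Assume either that $h(0)=0$, or that $h(0)>0$ and $X(0)\le(h(0)+r)^{-1}+B$ on $S_i$. Then
\[
X(t)\le\frac1{h(t)+r}+B+C_0\rho\qquad\text{on }S_i,\quad 0<t\le T.
\]
\end{lemma}
\begin{proof}
Take $B$ large enough for \eqref{eq:bar}, and such that every element of $\KK$ is at most $B$ at $r=r_*$ and at most $1/r+B-1$ on $S_i$. Since $X(0)$ is bounded, the initial inequality holds for all small $h(0)>0$. The case $h(0)=0$ thus follows by a limit. By approximation we may also assume that $\ell$, $D$ and the other inputs are step functions.

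Let $Z$ be the convolution of the input $\ell e_i$, and choose $C_0$ with $\|Z\|_\infty\le C_0\rho/2$. Put
\[
\Phi=\frac1{h+r}+B+\frac{C_0\rho}2+Z.
\]
This is a supersolution on the edges, because $Z$ solves the linear equation and \eqref{eq:alg} holds for every larger value of $B$. At the node, the flux of $(h+r)^{-1}$ is
\[
-h^{-2}\sum_{j\in\Gamma(\mv_i)}\frac{\mu_jc_j(\mv_i)}{\sqrt{2c_j(\mv_i)}}=-\kappa_ih^{-2}=\frac{\d}{\d t}\frac1h.
\]
Since $b_i\ge0$, $\Phi$ is also a supersolution of \eqref{eq:N} between jumps. At a jump, $\Phi-X$ does not decrease on $S_i$. The function $(X-\Phi)^+$ vanishes at $r=r_*$, so we can test with it on $S_i$ and conclude by Gronwall's lemma.
\end{proof}

A matching lower bound follows from a balance of charge.

\begin{lemma}\label{lem:low}
Let $T\le2$, $X(0)\in\KK$ and $\lambda_i=J+\ell$ on $[0,T]$, with $J,\ell$ as above. If $J$ jumps by at least $y\ge2$ at a time $t_0\ge1/4$, then
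\[
p_i(t)\ge\frac1{y^{-1}+\kappa_i(t-t_0)}-C_\rho\log y,\qquad t_0\le t\le T.
\]
\end{lemma}
\begin{proof}
In this proof $C$ may depend on $\rho$. Let $X_*$ be the state at time $t_0$ with that jump of $J$ deleted. Lemma \ref{lem:up}, applied with the signs reversed, gives $X_*\ge-C$ on $S_i$. Let $\tilde X$ start at time $t_0$ from $X_*\wedge0+ye_i\in\KK$, with all later jumps of $J$ deleted. Then $\tilde X\le X$. By lemma \ref{lem:up},
\[
\tilde X\le U+C\quad\text{on }S_i,\qquad U=\frac1{h+r},\quad h=y^{-1}+\kappa_i(t-t_0).
\]

Take a smooth cutoff $0\le\chi\le1$ supported in $S_i$ and equal to $1$ near $\mv_i$. Then
\[
\langle\tilde X(t),\chi\rangle\ge y-C+\int_{t_0}^t\big(\langle\tilde X,\AA\chi\rangle+\langle F(\tilde X),\chi\rangle\big)\,\d s.
\]
Since $\tilde X\in\KK$ and $h\le C$, we have $\langle\tilde X,\AA\chi\rangle\ge-b_i\tilde p_i-C\ge-C/h$. Also,
\[
\langle F(\tilde X),\chi\rangle\ge-\sum_{j\in\Gamma(\mv_i)}\mu_j\int_0^{r_*}(U^3+CU^2+C)\sqrt{2c_j}\,\d r\ge-\frac{\kappa_i}{h^2}-\frac Ch,
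\]
because $c_j=c_j(\mv_i)+O(r)$ and $rU\le1$. Now $\int_{t_0}^t\kappa_ih^{-2}=y-1/h(t)$ and $\int_{t_0}^th^{-1}\le C\log y$. Finally, the edges contribute at most $C\int_0^{r_*}(U+C)\,\d r\le C\log y$ to $\langle\tilde X(t),\chi\rangle$. Hence $\tilde p_i(t)\ge1/h(t)-C\log y$.
\end{proof}

\subsection{Tails at the nodes}
From now on $\lambda_i=\sigma_iL_i$.

\begin{proposition}
The system has an invariant probability measure, and every such measure is carried by $\KK$.
\end{proposition}
\begin{proof}
Apply lemma \ref{lem:up} to $\pm X$ at every node, starting at time $1/4$, with $J=D=0$. This gives $\|X(t)\|_\infty\le C(1+\sup_{[0,1]}|\lambda|)$ for $t\in[1/2,1]$ and every initial datum. By the mild formula, $X(1)-Z_\lambda(1)$ is bounded in $\VV$ by a function of $\sup_{[0,1]}|\lambda|$. The embedding $\VV\subset\HH$ is compact, so the laws of $X(1)$ for all initial data form a tight family. The Krylov-Bogoliubov theorem applies. The second assertion holds because $X(1)\in\KK$.
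\end{proof}

We shall not need uniqueness of the invariant measure. The next estimate disposes of the small jumps.

\begin{lemma}\label{lem:small}
Let $N\ge1$, $0<t\le1/e$ and $R\ge N\log(1/t)$. Let $\ell$ be $\lambda_i$ with its jumps below $-1$ and above $R/N$ removed. Then $\P(\sup_{s\le t}|\ell(s)|>R)\le Ct^N$, where $C$ depends only on the law of $\lambda_i$.
\end{lemma}
\begin{proof}
For $\theta=\pm N\log(1/t)/R$ we have $|\theta|\le1$, so
\[
\log\E e^{\theta\ell(1)}\le C+\bar\nu_i(1)e^{|\theta|R/N}\le C/t.
\]
Now apply the maximal inequality to the two exponential martingales.
\end{proof}

\begin{theorem}\label{th:node}
Let $\pi$ be any invariant probability measure and $\mv_i$ any node.
\begin{enumerate}
\item For $q>0$, one has $\int(p_i^+)^q\,\d\pi<\infty$ if and only if $\int_1^\infty y^{q-2}\bar\nu_i(y)\,\d y<\infty$.
\item If $0<\bar\nu_i(z)\le C\bar\nu_i(2z)$ for all $z\ge1$, then
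\[
\pi(p_i>z)\sim\Psi(z):=\frac1{\kappa_i}\int_z^\infty\frac{\bar\nu_i(y)}{y^2}\,\d y,\qquad z\to\infty.
\]
The same holds for $\P(p_i(t)>z)$, uniformly in $t\ge1$ and in the initial datum. If $\bar\nu_i$ is regularly varying with index $-\alpha\le0$, then $\Psi(z)\sim\bar\nu_i(z)/((1+\alpha)\kappa_iz)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We drop the index $i$. By the Markov property it suffices to estimate $\P(p(1)>z)$ uniformly in the initial datum. Record a jump of size $y>0$ at time $1-s$ as the point $(s,y)$. For large $z$, the number of such points in
\[
A(z)=\{(s,y):\ s\ge0,\ \kappa s+1/y<1/z\}
\]
is Poisson, with mean $\kappa^{-1}\int_{y>z}(1/z-1/y)\,\nu(\d y)=\Psi(z)$. Fix $\delta>0$ with $(C_0+3)\delta\le1/2$.

For the lower bound, let $J$ be the sum of the jumps larger than $1$, and let $\ell=\lambda-J$. These processes are independent. Choose $\rho$ with $\P(\sup_{[0,1]}|\ell|\le\rho)\ge1-\delta$. On this event, suppose that some jump $(s,y)$ lies in $A(z/(1-2\delta))$. Apply lemma \ref{lem:low} from time $1/4$, with $y\wedge(z/\delta)$ in place of $y$. It gives $p(1)\ge z/(1-\delta)-C\log(z/\delta)$, which exceeds $z$ for large $z$. Thus
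\begin{equation}\label{eq:lb}
\P(p(1)>z)\ge(1-\delta)\big(1-e^{-\Psi(z/(1-2\delta))}\big).
\end{equation}

For the upper bound, work on the interval of length $t_z=1/(\delta\kappa z)$ ending at time $1$. Let $J$ collect the jumps above $\delta z/N$, let $-D$ collect those below $-1$, and let $\ell$ be the rest. By lemma \ref{lem:small}, $\sup|\ell|\le\delta z$ outside an event of probability $O(z^{-N})$. Since $\bar\nu(y)/y\le\kappa\Psi(y/2)$, the probability that $J$ jumps at least twice is $O(\Psi(\delta z/2N)^2)$.

Outside these two events, apply lemma \ref{lem:up} with $h=0$ at the start of the interval. For large $z$, the inequality $p(1)>z$ forces
\[
1/h(1)>(1-(C_0+1)\delta)z\ge z/2.
\]
Without a jump we would have $1/h(1)=\delta z$. So there is exactly one jump $(s,y)$, and $\kappa s<2/z$. Just before it, $h=1/(\delta z)-\kappa s\ge1/(2\delta z)$. The map $y\mapsto(\kappa s+1/y)^{-1}$ is $1$-Lipschitz, hence $1/h(1)\le(\kappa s+1/y)^{-1}+2\delta z$. It follows that $(s,y)\in A((1-(C_0+3)\delta)z)$, and
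\begin{equation}\label{eq:ub}
\P(p(1)>z)\le\Psi\big((1-(C_0+3)\delta)z\big)+O\big(\Psi(\delta z/2N)^2+z^{-N}\big).
\end{equation}

Take $N>q$. By \eqref{eq:lb} and \eqref{eq:ub}, the moment in part 1 is finite exactly when $\int_1^\infty z^{q-1}\Psi(z)\,\d z$ is. Fubini's theorem gives the stated criterion.

Under the doubling condition, $-z\Psi'(z)=\bar\nu(z)/(\kappa z)\le C\Psi(z)$. Thus $\Psi(\theta z)\le\theta^{-C}\Psi(z)$ whenever $1\le\theta z\le z$. For large $N$ the error in \eqref{eq:ub} is therefore $o(\Psi(z))$, and letting $\delta\to0$ proves the equivalence in part 2. The last formula is Karamata's theorem.
\end{proof}

\subsection{Linearization at the ceiling}
Fix an edge, drop its index, and relabel its ends $\mv_0,\mv_1$. Put $d=r_0\wedge r_1$.

For $M\ge1$, let $V^M$ solve the edge equation with initial value $-1$ and boundary values $(t-1)\wedge M$. By comparison, $V^M$ increases in $t$ and $M$ and obeys the bound defining $\KK$. As $t\to\infty$ it converges uniformly to a stationary solution $w^M$. As $M\to\infty$, $w^M$ increases to a solution of
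\[
(cw')'+f(w)=0,\qquad w(0+)=w(1-)=+\infty,
\]
which we call the \emph{ceiling}. A minimum value $\le0$ is impossible, so $w>0$. Comparison with the subsolutions $(1-t+r_i)^{-1}-B$, $0\le t<1$, gives $w\ge r_i^{-1}-B$. Hence
\begin{equation}\label{eq:w}
w=1/d+O(1).
\end{equation}
By lemma \ref{lem:comp}, the inequality $u\le w$ is preserved by every input.

Consider the linearized equation
\begin{equation}\label{eq:lin}
(c\varphi')'+f'(w)\varphi=0.
\end{equation}
Near an end, $f'(w)=-3r^{-2}+O(1/r)$. In the variable $s=-\log r$, equation \eqref{eq:lin} is $\varphi_{ss}+\varphi_s-6\varphi=0$ with coefficients perturbed by $O(e^{-s})$. Variation of constants gives a basis of solutions of the form $r^3(1+O(r))$ and $r^{-2}(1+O(r))$.

\begin{hypothesis}\label{hp2}
\begin{enumerate}
\item[]
\item $L_0$ and $L_1$ are independent, and $\log\bar\nu_i(z)/\log z\to-\alpha_i$ as $z\to\infty$, with $0\le\alpha_i<\infty$.
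\item Equation \eqref{eq:lin} has a positive solution $\varphi$ with $d^2\varphi\to1$ at both ends.
\item $\pi$ is an invariant probability measure with $\pi(u\le w)=1$.
\end{enumerate}
\end{hypothesis}

The second condition expresses linear stability of the ceiling. The third always holds for the Krylov-Bogoliubov limits from the rest state $X_0=0$. Both are automatic in the standard case of a uniform excitable fibre.

\begin{proposition}\label{prop:hp}
If $a\le1/2$ and $c$ is monotone, for instance constant, then condition 2 holds, and condition 3 holds for every invariant probability measure.
\end{proposition}
\begin{proof}
We first show that $w\ge1$. Orient the edge so that $c'\ge0$. Since $a\le1/2$, the function $W(u)=-\int_1^uf$ is nonnegative. The quantity $\frac12(cw')^2-cW(w)$ is nonpositive at a minimum point of $w$, and its derivative is $-c'W(w)\le0$. If the minimum were below $1$, then $w'$ would vanish at the next point where $w=1$. This forces $w\equiv1$, a contradiction.

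It follows that $f'(w)<0$ and $f''(w)<0$. The solution of \eqref{eq:lin} that behaves like $r_0^3$ at $\mv_0$ is therefore positive and increasing. At $\mv_1$ it must behave like a positive multiple of $r_1^{-2}$. Normalizing it and adding its counterpart from the other end gives $\varphi$.

Moreover $f(w+\theta)-f(w)\le-\theta^3$ for $\theta\ge0$. Hence every solution satisfies $u(t)\le w+(2t)^{-1/2}$, which gives condition 3.
\end{proof}

Assume hypothesis \ref{hp2} from now on. Let $\xi$ be the diffusion on $(0,1)$ with generator $\GG\zeta=\varphi^{-2}(c\varphi^2\zeta')'$, and let $\tau$ be its exit time. Its scale density $1/(c\varphi^2)$ is comparable to $d^4$, and its speed density $\varphi^2$ to $d^{-4}$. Starting from $x$, its mean occupation density at $y$ is thus at most $C(d(x)\wedge d(y))^5d(y)^{-4}$. Consequently,
\begin{equation}\label{eq:green}
\E_x\tau\le Cd(x)^2,\qquad\P_x(\xi_\tau\ne i)\le Cr_i(x)^5,\qquad
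\E_x\int_0^\tau(d(\xi_s)\vee\theta)^{-3}\,\d s\le\frac C\theta.
\end{equation}
In particular $\sup_x\P_x(\tau>t)$ decays exponentially.

A regular diffusion leaves a compact interval through a given end at a time whose density is bounded, continuous and vanishes at $0$ (see \cite[\S4.11]{ItMK}). By the strong Markov property,
\[
\P_x(\tau\in\d t,\ \xi_\tau=i)=g_i(t,x)\,\d t
\]
with $g_i(\cdot,x)$ bounded and continuous. By exponential decay and the Cauchy-Schwarz inequality,
\[
Q_i(x):=\int_0^\infty\sqrt{g_i(t,x)}\,\d t<\infty.
\]
The Poisson kernels of the introduction are $P_i=\varphi g_i$.

Put $\psi=\varphi/w^2=1+O(d)$ and, for $\theta\ge0$,
\[
w_\theta=(1/w+\theta\psi)^{-1}.
\]
The next lemma says that the \emph{reciprocal} of the potential responds linearly to the reciprocals of the node values, even when these oscillate rapidly.

\begin{lemma}\label{lem:resp}
For $\Lambda>0$ and $\delta\in(0,1)$ there is $\eps_0>0$ such that the following holds for all $\eps\le\eps_0$ and $T>0$. Let $h_0,h_1:(-\infty,T]\to[0,\eps]$ be $\Lambda$-Lipschitz, let $H(t,x)=\E_xh_{\xi_\tau}(t-\tau)$, and let $X$ be a bounded solution on $[0,T]$.
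\begin{enumerate}
\item[(a)] If $h_i=0$ for $t\le0$, $u(0)\le w$ and $p_i\le1/h_i$ on $[0,T]$, then $u\le w_{(H-\delta\eps)^+}$.
\item[(b)] If $h_i=\eps$ for $t\le0$, $u(0)\ge w_\eps$ and $p_i\ge1/h_i$ on $[0,T]$, then $u\ge w_{H+\delta\eps}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat the regions $d\le M\eps$ and $d\ge M\eps$ separately. First $M$ will be chosen large, and then $\eps$ small.

Apply lemma \ref{lem:comp} and \eqref{eq:bar} on $\{r_i\le r_*\}$, with $B$ large in terms of $\Lambda$. In case (a), $u\le w$ and \eqref{eq:w} give $u\le(h_i+r_i)^{-1}+B$. In case (b) we have $u\ge0$ and $w_\eps\ge(\eps+r_i)^{-1}-C$, which give $u\ge(h_i+r_i)^{-1}-B$. By \eqref{eq:green}, $|H-h_i|\le C_\Lambda r_i^2$. So for $r_i\le M\eps$,
\[
\Big(\frac1{h_i+r_i}\pm B\Big)^{-1}=h_i+r_i+O_{M,\Lambda}(\eps^2)=\frac1w+\psi H+O_{M,\Lambda}(\eps^2).
\]
This proves both assertions on $\{d\le M\eps\}$, with $O_{M,\Lambda}(\eps^2)$ in place of $\delta\eps$.

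On $\{d\ge M\eps\}$ and for $0\le\theta\le2\eps$ we have
\begin{equation}\label{eq:conv}
\theta-\frac{C\eps}M\le\frac{w-w_\theta}\varphi=\frac\theta{1+\theta\varphi/w}\le\theta.
\end{equation}
Let $\zeta=(w-u)/\varphi$. By the first step and \eqref{eq:conv}, on the parabolic boundary of this region $\zeta\ge H-C\eps/M$ in case (a), and $\zeta\le H+C\eps/M$ in case (b). In terms of $\zeta$ the edge equation reads
\begin{equation}\label{eq:zeta}
\partial_t\zeta=\GG\zeta+(3w-1-a)\varphi\zeta^2-\varphi^2\zeta^3.
\end{equation}
When $|\zeta|\le2\eps$ and $d\ge\eps$, the nonlinear terms are bounded by $C_1\eps^2d^{-3}$.

The Markov property gives $H(t,x)=\E_xh_{\xi_\tau}(t)-\E_x\int_0^\tau\partial_tH(t,\xi_s)\,\d s$, so $\partial_tH=\GG H$. Set
\[
\Theta(x)=\frac{C\eps}M+C_1\eps^2\,\E_x\int_0^\tau(d(\xi_s)\vee M\eps)^{-3}\,\d s.
\]
Then $\GG\Theta=-C_1\eps^2d^{-3}$ in our region. By \eqref{eq:green}, $\Theta\le C'\eps/M\le\eps$ for large $M$. Hence $H+\Theta$ is a supersolution of \eqref{eq:zeta} and $H-\Theta$ is a subsolution. Comparison gives $\zeta\ge H-\Theta$ in case (a) and $\zeta\le H+\Theta$ in case (b). For $M$ large in terms of $\delta$, the assertions follow from \eqref{eq:conv}.
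\end{proof}

\subsection{Tails inside an edge}
We first bound from below the probability of a prescribed train of impulses.

\begin{lemma}\label{lem:train}
For $\delta\in(0,1)$ there is $l_*>0$ with the following property. Let $1=t_0<t_1<\dots$ be a finite partition of $[1,T]$ with lengths $l_k=t_{k+1}-t_k\le l_*$. There is an event depending only on $L_i$, of probability at least $2^{-T-1}\prod_kl_k^{1+\alpha_i+\delta}$, on which every solution starting in $\KK$ satisfies
\[
p_i(t)\ge\frac1{\kappa_i(t-t_k+\delta l_k)},\qquad t_k\le t\le t_{k+1}.
\]
\end{lemma}
\begin{proof}
Write $\lambda_i=J+\ell$, where $J$ collects the jumps above $1$. Choose $\rho$ so that $\ell$ oscillates by at most $\rho$ on $[0,1]$ with probability at least $1/2$. Require this on each of the first $\lceil T\rceil$ unit intervals.

For each $k$, require also a jump larger than $y_k=3/(\delta\kappa_il_k)$ during $[t_k-\delta l_k/3,t_k]$. For small $l_*$ this has probability
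\[
1-e^{-\delta l_k\bar\nu_i(y_k)/3}\ge l_k^{1+\alpha_i+\delta}.
\]
These events are independent of $\ell$. They are increasing events of a Poisson process, so they are positively correlated by the Harris-FKG inequality \cite[Thm.~20.4]{LaPe}. This gives the probability bound.

Lemma \ref{lem:low}, applied on $[t_k-1,t_{k+1}]$, yields
\[
p_i(t)\ge\frac1{\kappa_i(t-t_k+2\delta l_k/3)}-C\log y_k.
\]
The first term exceeds the claimed bound by at least $\delta/(12\kappa_il_k)$. This absorbs the logarithm when $l_*$ is small.
\end{proof}

\begin{theorem}\label{th:edge}
Assume hypothesis \ref{hp2}. Then, for every $x\in(0,1)$,
\[
\lim_{\eps\to0}\frac{\eps}{\log(1/\eps)}\log\pi\big(u(x)>w(x)-\eps\big)
=-\frac{\varphi(x)}2\Big(\sum_{i=0,1}\sqrt{(1+\alpha_i)\kappa_i}\;Q_i(x)\Big)^2.
\]
In particular, this holds for every invariant probability measure if the noise satisfies condition 1 of the hypothesis, $a\le1/2$ and $c$ is monotone.
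\end{theorem}
\begin{proof}
We omit $x$ from $g_i$ and $Q_i$. Put
\[
I=\Big(\sum_i\sqrt{(1+\alpha_i)\kappa_i/2}\;Q_i\Big)^2,\qquad\bar\kappa=\kappa_0\vee\kappa_1.
\]
Since $w(x)-w_\eps(x)\sim\varphi(x)\eps$, it suffices to prove that
\[
\log\pi\big(u(x)>w_\eps(x)\big)\sim-I\eps^{-1}\log(1/\eps).
\]
Let $X(0)$ have law $\pi$ and be independent of $L$.

\smallskip
\emph{Upper bound.} Fix $I'<I$. We shall choose $\delta$ small and $T$ large, and then let $\eps\to0$. Divide $[0,T]$ into equal blocks of length $t_\eps\sim\eps/\log(1/\eps)$. Let $\ell_i$ be $\lambda_i$ without its jumps below $-1$. Call a block \emph{active} for $\mv_i$ if, within it, $\ell_i$ moves from its starting value by more than $R=1/(\eps\log^2(1/\eps))$. By lemma \ref{lem:small} with a fixed $N>1+\alpha_i$, this has probability at most
\[
t_\eps\bar\nu_i(R/N)+Ct_\eps^N\le\eps^{1+\alpha_i-o(1)}.
\]
Let $A_i$ be the number of active blocks. The blocks are independent, so
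\[
\E\,\eps^{-(1-\delta)(1+\alpha_i)A_i}\le\exp\big(Tt_\eps^{-1}\eps^{\delta-o(1)}\big)=e^{o(1/\eps)}.
\]
Since $A_0$ and $A_1$ are independent, Markov's inequality gives
\begin{equation}\label{eq:cher}
\P\Big(\sum_i(1+\alpha_i)A_i>I'/\eps\Big)\le\eps^{(1-\delta)I'/\eps}\,e^{o(1/\eps)}.
\end{equation}
It remains to show that $u(T,x)\le w_\eps(x)$ outside this event.

Cut the union of the inactive blocks for $\mv_i$ into at most $A_i+1+1/(T\eps)$ intervals, each of length at most $T^2\eps$. On such an interval $[s,s']$ the oscillation of $\ell_i$ is $O(R\log(1/\eps))=o(1/\eps)$. Lemma \ref{lem:up}, with $J=0$ and $h(s)=0$, gives
\[
p_i(t)\le\frac1{\kappa_i(t-s)}+o(1/\eps)\le\frac1{(1-\delta)\kappa_i(t-s)}.
\]
Define $h_i(t)=\kappa_i\min\{(1-\delta)(t-s),(s'-t)/\delta\}$ on each such interval, and $h_i=0$ elsewhere. Then $p_i\le1/h_i$, $h_i\le\bar\kappa T^2\eps$, and $h_i$ is $\bar\kappa/\delta$-Lipschitz. Its integral over one of these intervals, of length $l$, is at least $(1-2\delta)\kappa_il^2/2$.

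Let $l_{ik}$ be the lengths of the intervals, and let $g_{ik}$ be the minimum of $g_i(T-\cdot)$ on each. By the Cauchy-Schwarz inequality,
\[
H(T,x)\ge(1-2\delta)\sum_{i,k}\frac{\kappa_i}2g_{ik}l_{ik}^2
\ge(1-2\delta)\frac{\big(\sum_{i,k}\sqrt{(1+\alpha_i)\kappa_ig_{ik}/2}\;l_{ik}\big)^2}{\sum_{i,k}(1+\alpha_i)}.
\]
Outside the event in \eqref{eq:cher}, the denominator is at most $(I'+C/T+o(1))/\eps$. The active blocks then have total length $o(1)$, so the numerator tends, uniformly, to
\[
\Big(\sum_i\sqrt{(1+\alpha_i)\kappa_i/2}\int_0^T\sqrt{g_i}\,\d t\Big)^2.
\]
For small $\delta$ and large $T$ we obtain $H(T,x)\ge(1+\delta)\eps$. Lemma \ref{lem:resp}(a), with $\bar\kappa T^2\eps$ and $\delta/(\bar\kappa T^2)$ in place of $\eps$ and $\delta$, gives $u(T,x)\le w_\eps(x)$. Letting $\delta\to0$ and $I'\to I$ in \eqref{eq:cher} proves the upper bound.

\smallskip
\emph{Lower bound.} Fix $\delta$ small and $T$ large, and put $\eps'=2\bar\kappa T^2\eps$. We apply lemma \ref{lem:train} once at each end, with partitions made of three consecutive parts. The first two parts bring $u$ above $w_{\eps'}$ at a small cost. The third produces the constant $I$.

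Choose $T_0>1$ with $\sup_y\P_y(\tau>T_0-1)\le1/8$. There is $\eps_1>0$ such that, for all $\theta\le2\eps_1$,
\begin{equation}\label{eq:half}
u(s)\ge w_\theta\ \text{ and }\ p_0,p_1\ge4/\theta\text{ on }[s,s+T_0]
\quad\Longrightarrow\quad u(s+T_0)\ge w_{\theta/2}.
\end{equation}
Indeed, apply lemma \ref{lem:resp}(b) with accuracy $1/8$, letting $h_i$ decrease linearly from $\theta$ to $\theta/4$ in unit time and stay constant afterwards. We take $\eps_1\le\bar\kappa l_*$.

\emph{First part.} The function $w_{\eps_1}$ is continuous on $[0,1]$ and smaller than $w$. By compactness, $w^M>w_{\eps_1}$ on $[0,1]$ for some $M$. A fixed small mesh ensures $p_0,p_1\ge M$ from time $1$ on. Comparison with the subsolution $-(2(t-1))^{-1/2}$ gives $u(2)\ge-1$, and then $u(2+t)\ge V^M(t)$. Thus $u\ge w_{\eps_1}$ after a time independent of $\eps$. This part uses a bounded number of intervals.

\emph{Second part.} Choose $k_0$ with $2^{k_0}\eps'\in[\eps_1,2\eps_1)$. Apply \eqref{eq:half} successively with $\theta=2^{k_0}\eps',\dots,2\eps'$, using intervals of length between $\theta/(16\bar\kappa)$ and $\theta/(8\bar\kappa)$. At the end $u\ge w_{\eps'}$. This takes time $O(\log(1/\eps))$ and at most $16\bar\kappa T_0/\eps'=8T_0/(T^2\eps)$ intervals at each node.

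\emph{Third part.} Shift time so that this part is $[0,T]$. Put
\[
\gamma_i=\sqrt{\frac{I\kappa_i}{2(1+\alpha_i)}},\qquad n_i(t)=\gamma_i\sqrt{g_i(T-t)}+T^{-2}.
\]
By the definition of $I$,
\begin{equation}\label{eq:opt}
\sum_i\frac{\kappa_iQ_i}{2\gamma_i}=1,\qquad\sum_i(1+\alpha_i)\gamma_iQ_i=I.
\end{equation}
For $\mv_i$, divide $[0,T]$ into $\lceil\eps^{-1}\int_0^Tn_i\rceil$ intervals on which $n_i$ has equal integrals. Their lengths $l_k$ are of order $\eps$ and at most $T^2\eps$. Lemma \ref{lem:train} gives $p_i\ge1/\hat h_i$, where
\[
\hat h_i(t)=\kappa_i(t-t_k+\delta l_k)\le\eps'\qquad\text{on }[t_k,t_{k+1}).
\]
Since $l_k\min_{[t_k,t_{k+1}]}n_i\le\eps$, convergence of Riemann sums and \eqref{eq:opt} give
\begin{align*}
\sum_i\int_0^Tg_i(T-t)\hat h_i(t)\,\d t
&\le\eps\big(\tfrac12+\delta\big)\sum_i\kappa_i\int_0^T\frac{g_i(T-t)}{n_i(t)}\,\d t+o(\eps)\\
&\le(1+2\delta)\eps+o(\eps).
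\end{align*}

Extend $\hat h_i$ by $\eps'$ to negative times, and let $h_i\le\eps'$ be its least $\Lambda$-Lipschitz majorant, where $\Lambda\ge\bar\kappa$. The two functions differ only within distance $\eps'/\Lambda$ of the partition points, hence on a set of measure at most $C_T/\Lambda$. Therefore
\[
H(T,x)\le(1+2\delta)\eps+\eps'\,\P_x(\tau>T)+C_T\eps/\Lambda+o(\eps).
\]
For large $T$, and then large $\Lambda$, the second and third terms are each at most $\delta\eps$. Lemma \ref{lem:resp}(b), with $\eps'$ and $\delta/(2\bar\kappa T^2)$ in place of $\eps$ and $\delta$, gives $u(T,x)>w_{(1+6\delta)\eps}(x)$ for small $\eps$.

Altogether, the partition for $\mv_i$ has at most $(\gamma_iQ_i+C/T+o(1))/\eps$ intervals. Each has length at least a constant times $\eps$, and the total duration is $O(\log(1/\eps))$. By stationarity, independence of $L_0$ and $L_1$, lemma \ref{lem:train} and \eqref{eq:opt},
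\[
\log\pi\big(u(x)>w_{(1+6\delta)\eps}(x)\big)\ge-\big(I+C\delta+C/T+o(1)\big)\eps^{-1}\log(1/\eps),
\]
with $C$ independent of $\delta$ and $T$. Letting $T\to\infty$ and $\delta\to0$ completes the proof.
\end{proof}

\begin{remark}
The process $1-X$ solves the same system with thresholds $1-a_j$ and inputs $b_it-\sigma_iL_i(t)$. Both theorems therefore have counterparts for lower tails, under the reflected hypotheses. In particular, the second moment assumption on the L\'evy measure made in \cite{BMZ} is equivalent to finiteness of the third absolute moments of all stationary node potentials.
\end{remark}

\begin{remark}
Theorem \ref{th:node} agrees with the formula of \cite{SaGr} for the scalar drift $-\kappa_ip|p|$, which does not appear in the model. The leak $b_i$, the thresholds and the noise at the other nodes have no effect on the leading term. In theorem \ref{th:edge} the rest of the network enters only through $\kappa_0$ and $\kappa_1$. That theorem does not cover bounded impulses, purely Gaussian noise, or a ceiling for which condition 2 of hypothesis \ref{hp2} fails.
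\end{remark}

\end{document}
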